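# A non-Gaussian continuum limit of the total generalized variation prior in variational data assimilation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prior density $e^{-\mathcal R(u)}$, where $\mathcal R$ is the discrete second-order total generalized variation (TGV) in one dimension. After solving this model exactly by a renewal representation, we determine all its limits under mesh refinement. Between a Brownian regime and an integrated Brownian regime lies a critical scaling whose limit is not Gaussian and carries finitely many random kinks. For the data assimilation problem of the inviscid Burgers equation, both the posterior and the MAP estimators have nondegenerate limits at this scaling. At no other scaling are tight priors compatible with a nonconstant limit of the MAP estimators. Finally, we give convex discretizations of TV and TGV whose priors have non-Gaussian limits and whose MAP estimators approach the usual edge-preserving reconstructions.

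## 1. Introduction

Variational data assimilation estimates the initial state of an evolution equation by minimizing a misfit plus a regularizer. The minimizer is often read as a maximum a posteriori (MAP) estimator, because the posterior then supplies error bars. This reading is useful only if the estimator and the posterior both settle down when the mesh is refined.

For Burgers' equation, De los Reyes and Loayza [6] proposed to regularize with the total generalized variation of [4]. On $n$ cells of width $h=1/n$ it is

$$
\mathcal R_n(u)=\min_{w\in\mathbb R^n}\ \alpha h\sum_{i=1}^n|D_iu-w_i|+\beta h\sum_{i=1}^n|E_iw|, \tag{1}
$$

where $D_iu=(u_i-u_{i-1})/h$ and $E_iw=(w_i-w_{i-1})/h$. We take $w_0=0$, so that $E$ is a square matrix. The factors $h$ only rescale the weights. In [6, Section 2] the problem is derived from a Laplace prior on the pair $(u,w)$.

For total variation (TV) there is a well-known obstruction. Lassas and Siltanen [14] showed that the MAP estimator and the posterior need incompatible scalings of the weight, and that the prior becomes Gaussian when it converges. Later work therefore changed the model, using Besov priors [13], hierarchical priors [10], TV-Gaussian priors [21] or Cauchy differences [17]. Each of these also changes the variational problem. A recent analysis of mesh limits with a quadratic regularizer is [11]. For TGV, deterministic limits in the mesh and in the weights are studied in [2, 18]. We know of no result on the prior.

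The question of this paper comes from comparing (1) with the derivation in [6]. The variable $w$ is minimized in (1), whereas a prior on $(u,w)$ integrates it out. The MAP estimators are the same. *What becomes of the prior $e^{-\mathcal R_n(u)}$, in which $w$ is minimized, and does it escape the obstruction of [14]?*

It does, although the Laplace prior on $(u,w)$ does not. With $L=n\beta/\alpha$, Theorem 2 gives the complete list of limits.

| Regime | Limit of the normalized prior |
|---|---|
| $L/\sqrt n\to\infty$ | Brownian motion |
| $L/\sqrt n\to\lambda\in(0,\infty)$ | an explicit non-Gaussian process $U_\lambda$ |
| $L/\sqrt n\to0$ | integrated Brownian motion |

For $\alpha\sim a\sqrt n$ and $\beta\to b$, the posterior and its mean converge, and the MAP estimators approach minimizers of a second-order TV problem. No other scaling gives both tight priors and a nonconstant MAP limit (Theorem 3). Applying the same mechanism one derivative lower, we obtain convergent log-concave priors whose limiting MAP problem is exactly TV or TGV regularization (Theorem 4).

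The main difficulty is that $e^{-\mathcal R_n}$ is not a product of local factors. We split its domain into simplicial cones and count them by lattice paths. The case $L=1$ is a symmetric edge polytope, and volumes of such polytopes, including those of wheel graphs, were computed in [5]. We need all $L$, with uniform estimates. The renewal argument follows the pattern of pinning models [9], and the quadratic approximation in Section 4 comes from $L^1$ regression [12, 19]. The limit involves the taut string [16], whose behavior under Wiener measure is studied in [15, 20].

Section 2 sets up the two priors, and Section 3 solves the discrete model. Section 4 contains the continuum limits, which Section 5 applies to data assimilation.

## 2. Two priors with the same MAP estimator

We first fix the notation and dispose of the Laplace prior.

Let $\mathcal V_n$ be the continuous piecewise affine functions with nodes $x_i=ih$, $0\le i\le n$, and let $\mathcal S_n$ be the step functions on this mesh. Put $C_0=\{X\in C[0,1]:X(0)=0\}$ and $\mathcal V_n^0=\mathcal V_n\cap C_0$. Functions in $BV=BV(0,1)$ are extended by zero to the left, and

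$$V(w)=|Dw|([0,1))=|w(0+)|+|Dw|((0,1)).$$

Since $\|w\|_\infty\le V(w)$, we have for $u\in\mathcal V_n$

$$\mathcal R_n(u)=\min_{w\in\mathcal S_n}\ \alpha\|u'-w\|_1+\beta V(w)\ \ge\ \min(\alpha,\beta)\|u'\|_1 .$$

The positive weights $\alpha,\beta$ may depend on $n$. The letter $W$ denotes standard Brownian motion. Convergence in law, written $\Rightarrow$, is in $C[0,1]$ unless stated otherwise.

Extend $u$ by zero and let $y$ be the entropy solution of $y_t+(y^2/2)_x=0$ on $\mathbb R$ with initial value $u$. We observe finitely many averages $\mathcal G_k(u)=\int\phi_k(x)y(x,t_k)\,dx$, where $\phi_k\in C_c^1(\mathbb R)$ and $t_k>0$. With $Iu(x)=\int_0^xu$, the Hopf–Lax formula [7] gives

$$
\mathcal G_k(u)=-\int\phi_k'(x)\min_{\xi\in\mathbb R}\Big\{Iu(\xi)+\frac{(x-\xi)^2}{2t_k}\Big\}\,dx. \tag{2}
$$

Thus $\mathcal G$ is a Lipschitz function of $Iu$ in the supremum norm. The 4D-VAR misfit is

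$$
F(u)=\tfrac12(\mathcal G(u)-\mathbf z)^TR^{-1}(\mathcal G(u)-\mathbf z)+\tfrac12\big(u-u^b,B^{-1}(u-u^b)\big)_{L^2}, \tag{3}
$$

with $R$ positive definite, $u^b\in L^2$, and $B^{-1}$ bounded, symmetric and coercive. It is nonnegative and continuous on $C[0,1]$, and $F(u)\ge c\|u\|_2^2-C$.

A *MAP estimator* is a global minimizer $\bar u_n$ of $F+\mathcal R_n$ on $\mathcal V_n$. Comparison with $u=0$ gives

$$
\min(\alpha,\beta)\,\|\bar u_n'\|_1\le F(0). \tag{4}
$$

Both priors are flat along constants, so we normalize them on $\mathcal V_n^0$.

- The *TGV prior* $\mu_n$ has density proportional to $e^{-\mathcal R_n(u)}$.
- The *Laplace prior* $\tilde\mu_n$ is the $u$-marginal of the density proportional to $e^{-\alpha\|u'-w\|_1-\beta V(w)}$.

Maximizing the second posterior jointly in $(u,w)$, as in [6], gives the same estimators $\bar u_n$.

**Proposition 1.** *If the measures $\tilde\mu_n$ are tight, then $\|\bar u_n'\|_1\to0$.*

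*Proof.* The variables $\zeta_i=\alpha h(D_iu-w_i)$ and $\zeta_i'=\beta hE_iw$ are independent and standard Laplace, and

$$u(1)=\frac1\alpha\sum_{i=1}^n\zeta_i+\frac1\beta\sum_{i=1}^n\frac{n+1-i}{n}\zeta_i'.$$

The variance is at least $2n/\alpha^2+2n/(3\beta^2)$. By Lindeberg's theorem the standardized sum is asymptotically normal. Tightness therefore forces $\min(\alpha,\beta)\ge c\sqrt n$, and (4) applies. ∎

## 3. Exact solution of the discrete prior

We now describe $\mu_n$ for arbitrary weights. Put $L=n\beta/\alpha$, $g_i=\alpha(u_i-u_{i-1})$ and $p=\alpha hw$. Then $\mathcal R_n(u)$ equals

$$
T_L(g)=\min_{p\in\mathbb R^n}\ \sum_{i=1}^n|g_i-p_i|+L\sum_{i=1}^n|p_i-p_{i-1}|,\qquad p_0=0. \tag{5}
$$

Define

$$Z_n(L)=2^{-n}\int_{\mathbb R^n}e^{-T_L(g)}dg,\qquad Z_0=1,\qquad K=\lfloor2L\rfloor,\qquad J=\lfloor L\rfloor .$$

Extending a minimizer by $p_{n+1}=p_n$ and integrating over $g_{n+1}$ shows that $1\le Z_n\le Z_{n+1}$.

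### 3.1. Decomposition into cones

Let $\mathbf e_i$ be the unit vectors and $\mathbf f_j=\sum_{i\ge j}\mathbf e_i$. Problem (5) asks for the cheapest nonnegative combination of the vectors $\pm\mathbf e_i$, of cost $1$, and $\pm\mathbf f_j$, of cost $L$, that equals $g$. The dual problem maximizes $\langle\varepsilon,g\rangle$ subject to

$$|\varepsilon_i|\le1,\qquad|v_j|\le L,\qquad\text{where } v_j=\sum_{i\ge j}\varepsilon_i,\quad v_{n+1}=0.$$

Take $\mathbf f_{j_1},\dots,\mathbf f_{j_N}$ and all the $\mathbf e_i$ except $\mathbf e_{i_1},\dots,\mathbf e_{i_N}$, with both lists increasing. These vectors are independent exactly when the matrix $(1_{\{i_m\ge j_l\}})_{m,l}$ is nonsingular. Its rows are indicators of initial segments, so this means

$$j_1\le i_1<j_2\le i_2<\dots<j_N\le i_N .$$

The determinant of the $n$ vectors is then $\pm1$.

A *signed basis* attaches a sign $s_m$ to each $\mathbf f_{j_m}$ and a sign $\varepsilon_i$ to each retained $\mathbf e_i$. We call the $j_m$ *kinks* and the $i_m$ *free steps*.

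To break ties, raise the cost of $\pm\mathbf f_j$ to $L+j\delta$. A signed basis determines a dual vector through its signs $\varepsilon_i$ and the equations $v_{j_m}=s_m(L+j_m\delta)$. It is *admissible* if this vector is feasible for the perturbed dual problem for all small $\delta>0$. With $i_0=0$ we can write

$$
v_j=s_m(L+j_m\delta-d_j)\qquad(i_{m-1}<j\le i_m). \tag{6}
$$

On each of these ranges $(d_j)$ is an integer path with steps $\pm1$ and $d_{j_m}=0$. For $j>i_N$ the $v_j$ themselves form an integer path with steps $\pm1$.

**Lemma 1.** *Choose an admissible basis with probability $2^{-n}L^{-N}/Z_n$, and let $\xi_i,\eta_m$ be independent standard exponential variables. Set*

$$
p=\frac1L\sum_{m=1}^Ns_m\eta_m\mathbf f_{j_m},\qquad g=p+\sum_{i\notin\{i_1,\dots,i_N\}}\varepsilon_i\xi_i\mathbf e_i. \tag{7}
$$

*Then $g$ has density proportional to $e^{-T_L}$, and $p$ is a minimizer in (5).*

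*Proof.* If $j$ is not a kink, the coefficient of $\delta$ in $v_j$ is $0$ or $\pm j_m$, hence not $\pm j$. The coefficient of $\delta$ in $\varepsilon_{i_m}=v_{i_m}-v_{i_m+1}$ is $s_mj_m-s_{m+1}j_{m+1}$ for $m<N$, and $s_Nj_N$ for $m=N$. It is never zero. So, for small $\delta>0$, no constraint outside the basis holds with equality.

The perturbed dual polytope is therefore simple, and its vertices correspond to the admissible bases. Its normal cones are the cones spanned by these bases, and they partition $\mathbb R^n$ up to a null set.

At $\delta=0$ the dual vector of an admissible basis is still feasible. By weak duality, the representation of $g$ in that basis is optimal throughout its cone. Thus $T_L=\sum\xi_i+\sum\eta_m$ there. Since the determinant is $\pm1$, the integral of $e^{-T_L}$ over the cone is $L^{-N}$. ∎

**Lemma 2.** *A signed basis is admissible if and only if the following hold.*

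1. *$1\le d_j\le K$ for $i_{m-1}<j<j_m$, $\ 0\le d_j\le K$ for $j_m<j\le i_m$, and $|v_j|\le J$ for $j>i_N$.*
2. *For $m<N$, one has $d_{i_m+1}-d_{i_m}\in\{0,1\}$ if $s_m=s_{m+1}$, and $d_{i_m+1}+d_{i_m}\in\{K,K+1\}$ otherwise.*
3. *If $N\ge1$, then $d_{i_N}+s_Nv_{i_N+1}\in\{J,J+1\}$.*

*Proof.* By (6), the constraint $|v_j|\le L+j\delta$ reads $(j_m-j)\delta\le d_j\le2L+(j_m+j)\delta$. Together with the integrality of $v_j$ for $j>i_N$, this gives condition 1. In the three remaining cases $s_m\varepsilon_{i_m}$ equals, respectively,

$$d_{i_m+1}-d_{i_m}-(j_{m+1}-j_m)\delta,$$
$$2L+(j_m+j_{m+1})\delta-d_{i_m}-d_{i_m+1},$$
$$L+j_N\delta-d_{i_N}-s_Nv_{i_N+1}.$$

Requiring these numbers to lie in $[-1,1]$ for small $\delta>0$ gives conditions 2 and 3. ∎

### 3.2. Generating functions

For $N\ge1$ the kinks cut the indices into blocks of lengths $\ell_0=j_1-1$ and $\ell_m=j_{m+1}-j_m$, where $j_{N+1}=n+1$. The conditions of Lemma 2 decouple over the blocks. Give each index the weight $1/2$ and each kink the weight $1/L$, and denote the total weights as follows:

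- $r_0(\ell)$ for block $0$;
- $k_\pm(\ell)$ for an interior block with $s_ms_{m+1}=\pm1$, and $k=k_++k_-$;
- $r_1(\ell)$ for the last block, summed over both values of $s_N$;
- $r_\emptyset(n)\le1$ for the bases without kinks.

Prescribed lengths and signs then have probability

$$
\frac1{2Z_n}\,r_0(\ell_0)\prod_{m=1}^{N-1}k_{s_ms_{m+1}}(\ell_m)\ r_1(\ell_N). \tag{8}
$$

Writing $\hat f(z)=\sum_\ell f(\ell)z^\ell$, we get

$$
\hat Z=\hat r_\emptyset+\frac{\hat r_0\,\hat r_1}{1-\hat k}\qquad\text{whenever }\hat k(z)<1. \tag{9}
$$

Let $z=1/\cosh\theta$. For $0\le d\le K$ and $|v|\le J$ set

$$A_d=\frac{\sinh((K+1-d)\theta)}{\sinh((K+1)\theta)},\qquad A_d'=\frac{\sinh((K+1-d)\theta)}{\sinh((K+2)\theta)},\qquad G_v=\frac{\sinh((J+1-|v|)\theta)}{\tanh\theta\,\cosh((J+1)\theta)},$$

and put $A'_{-1}=A'_{K+1}=0$.

**Lemma 3.** *We have $\hat r_0=\sum_dA_d$, $\ \hat r_\emptyset=\sum_vG_v$, and*

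$$\hat k_+=\frac1L\sum_{d=0}^KA_d(A'_d+A'_{d-1}),\qquad\hat k_-=\frac1L\sum_{d=0}^KA_d(A'_{K-d}+A'_{K+1-d}),$$

$$\hat r_1=\frac2L\sum_{|v|\le J}G_v(A'_{J-v}+A'_{J+1-v}).$$

*In particular $\hat k(1)=(K+1)/L>2$. If $\theta=q/L$ and $L\to\infty$, then, locally uniformly in $q>0$ and with all derivatives,*

$$
\hat k\to\kappa(q):=\frac{\tanh q}{q}+\frac1{\cosh^2q},\qquad\hat k_+-\hat k_-\to\frac{\coth q}{q}-\frac1{\sinh^2q}, \tag{10}
$$

$$
\frac{\hat r_0}{L}\to\frac{\tanh q}{q},\qquad\frac{\hat r_1}{L}\to\frac{2\sinh q}{q\cosh^2q},\qquad\frac{\hat r_\emptyset}{L^2}\to\frac2{q^2}\Big(1-\frac1{\cosh q}\Big). \tag{11}
$$

*Proof.* Read each block from right to left, with weight $z/2$ per step.

The paths from $0$ to $d$ that stay in $\{1,\dots,K\}$ after their start have generating function $A_d$. Indeed, it solves $f_d=\frac z2(f_{d-1}+f_{d+1})$ with $f_0=1$ and $f_{K+1}=0$.

The paths from $d$ to $0$ within $\{0,\dots,K\}$, with an extra factor $z/2$ for the free step, have generating function $A_d'$. This follows from the same recurrence with $f_{-1}=1$ and $f_{K+1}=0$.

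The paths from $0$ to $v$ within $\{-J,\dots,J\}$ have generating function $G_v$, which solves $f_v=1_{\{v=0\}}+\frac z2(f_{v-1}+f_{v+1})$ with $f_{\pm(J+1)}=0$.

Joining these pieces by Lemma 2 gives the formulas. At $z=1$ we have $A'_d+A'_{K-d}=1$ for $0\le d\le K$, so $L\hat k(1)=2\sum_dA_d-1=K+1$.

For $\theta=q/L$ all the sums are Riemann sums. For instance,

$$\hat k_+\to2\int_0^2\frac{\sinh^2(qt)}{\sinh^22q}\,dt=\frac{\coth2q}{q}-\frac2{\sinh^22q},$$

$$\hat k_-\to2\int_0^2\frac{\sinh(qt)\sinh(q(2-t))}{\sinh^22q}\,dt=\frac{2\cosh2q}{\sinh^22q}-\frac1{q\sinh2q},$$

$$\frac{\hat r_1}L\to4\int_{-1}^1\frac{\sinh(q(1-|t|))}{q\cosh q}\,\frac{\sinh(q(1+t))}{\sinh2q}\,dt .$$

Evaluating these and the two remaining integrals yields (10) and (11). The convergence is locally uniform in the half-plane $\operatorname{Re}q>0$, so the derivatives converge too. ∎

### 3.3. Renewal representation

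Since $\hat k(0)=0$ and $\hat k(1)>2$, there is a unique $z_L\in(0,1)$ with $\hat k(z_L)=1$. Let the random pair $(\tau,\chi)$ take the value $(\ell,\pm1)$ with probability $z_L^\ell k_\pm(\ell)$. Write $\bar\tau$ for the mean of $\tau$ and $\rho$ for the probability that $\chi=-1$. Set

$$
\sigma_L^2=\frac1{L^2\rho\bar\tau},\qquad\psi(\ell)=z_L^\ell\,(r_0*r_1)(\ell), \tag{12}
$$

with $\psi=0$ on negative integers. Finally, let $q_*=1.1996\ldots$ be the positive root of $q\tanh q=1$.

For $L<1/2$ every index is a kink, the variables $L(g_i-g_{i-1})$ with $g_0=0$ are independent and standard Laplace, and $\sigma_L^2=2/L^2$. In the rest of this section $L\ge1/2$, and $c,C$ are positive absolute constants.

**Lemma 4.** *We have*

$$e^{-C/L^2}\le z_L\le e^{-c/L^2},\qquad\bar\tau\ge cL^2,\qquad\mathbb E\tau^2\le CL^4,\qquad\rho\ge c,$$

$$\sum_\ell\psi(\ell)\ge cL^2,\qquad\psi(\ell)\le Ce^{-c\ell/L^2}.$$

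*Moreover, $L^2\sigma_L\to\sqrt2\cosh q_*$ as $L\to\infty$.*

*Proof.* The function $\kappa$ is strictly decreasing, with $\kappa(q_*)=1$ and $\kappa'(q_*)=-1/q_*$. Also $z\,d/dz=-L\coth(q/L)\,d/dq$. Hence Lemma 3 gives, as $L\to\infty$,

$$-L^2\log z_L\to q_*^2/2,\qquad\bar\tau/L^2\to q_*^{-2},\qquad\rho\to(q_*^2-1)/2 .$$

It also gives positive finite limits for $L^{-4}\mathbb E\tau^2$ and $L^{-2}\sum\psi=L^{-2}\hat r_0(z_L)\hat r_1(z_L)$. The limit of $L^2\sigma_L$ follows from $\cosh^2q_*=q_*^2/(q_*^2-1)$.

For $L$ in a bounded interval, the nonzero series $L\hat k_\pm$, $\hat r_0$ and $L\hat r_1$ range over a finite set, and $z_L$ stays in a compact subset of $(0,1)$. This proves everything except the pointwise bound on $\psi$.

For that bound, note first that $r_0(\ell)\le C/\sqrt{\ell+1}$, because $r_0(\ell)$ is at most the probability that a simple random walk stays positive for $\ell$ steps.

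Now consider a last block of length $\ell$ with $s_N=1$, and use the coordinate $d=J-v$ before the free step. The path starts at $J$, stays nonnegative and ends at $0$. Its free step is $\iota\in\{0,1\}$. Raise the first part by $\iota$ and delete the free step. The result is a nonnegative path of $\ell-1$ steps from $J+\iota$ to $0$. Together with $\iota$ and the position of the free step, it determines the block.

By the ballot theorem [8], the number of such paths is $(y/\ell)2^\ell\pi_\ell(y)$, where $y=J+\iota+1$ and $\pi_\ell$ is the law of the simple random walk at time $\ell$. Unimodality gives $y\,\pi_\ell(y)\le1$. There are at most $\ell$ positions for the free step, so $r_1(\ell)\le4/L$. Therefore $(r_0*r_1)(\ell)\le C\sqrt\ell/L$, and multiplication by $z_L^\ell$ finishes the proof. ∎

Let $\mathbb Q$ be the law of a uniform sign $s_1$, copies $(\tau_m,\chi_m)_{m\ge1}$ of $(\tau,\chi)$, and standard exponentials $(\eta_m)_{m\ge1}$, all independent. Put $s_{m+1}=s_m\chi_m$ and $S_m=\tau_1+\dots+\tau_m$.

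Let $\mathbb P$ be the law in Lemma 1. On $\{N\ge1\}$ we define the same variables under $\mathbb P$ by taking $(\tau_m,\chi_m)=(\ell_m,s_ms_{m+1})$ for $m<N$ and completing the sequences with independent copies.

**Proposition 2.** *For all $n$ and all $L\ge1/2$,*

$$
c\le z_L^nZ_n(L)\le C. \tag{13}
$$

*For every event $\mathcal E$ determined by the above variables and every $t\ge0$,*

$$\mathbb P(N\ge1,\mathcal E)\le C\,\mathbb Q(\mathcal E)^{1/2},\qquad\mathbb P(N\ge1,\ \ell_0+\ell_N>tL^2)\le Ce^{-ct},\qquad\mathbb P(N=0)\le Cz_L^n.$$

*Proof.* Summing (8) over $\ell_0$ and $\ell_N$ gives

$$
\mathbb P(N=m+1,\mathcal E)=\frac{\mathbb E_{\mathbb Q}[\psi(n-S_m);\mathcal E]}{z_L^nZ_n}. \tag{14}
$$

Put $\Xi_n=\sum_{m\ge0}\psi(n-S_m)$ and $y_n=\mathbb E_{\mathbb Q}\Xi_n$. Then $z_L^nZ_n=z_L^nr_\emptyset(n)+y_n$.

By Lemma 4 and the Paley–Zygmund inequality, $\mathbb Q(\tau_1\ge cL^2)\ge c$. The number of $S_m$ in an interval of length $L^2$ is thus dominated by a fixed negative binomial variable. Splitting into such intervals and using the bound on $\psi$, we obtain $\|\Xi_n\|_{L^2(\mathbb Q)}\le C$. The terms with $n-S_m>tL^2$ contribute at most $Ce^{-ct}$. In particular, the upper bound in (13) holds.

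For the lower bound, multiplying generating functions gives the renewal identity

$$\sum_{\ell\le n}\psi(\ell)=\sum_{j=0}^ny_{n-j}\,\mathbb Q(\tau_1>j).$$

Monotonicity of $Z_n$ gives $y_{n-j}\le z_L^{n-j}Z_n$. Furthermore,

$$\sum_{j\ge0}z_L^{-j}\,\mathbb Q(\tau_1>j)=\sum_\ell k(\ell)\sum_{j<\ell}z_L^{\ell-j}\le\frac{\hat k(1)}{1-z_L}\le CL^2 .$$

Hence $z_L^nZ_n\ge cL^{-2}\sum_{\ell\le n}\psi(\ell)$. By Lemma 4 this is bounded below once $n/L^2$ exceeds a large constant. For smaller $n$ we use $Z_n\ge1$.

The other claims follow from (14), the Cauchy–Schwarz inequality and $\mathbb P(N=0)\le1/Z_n$. ∎

**Remark 1.** For $L=1$, Lemma 3 gives $2/z_L=1+\sqrt3$. This agrees with the growth rate of the normalized volumes found for wheel graphs in [5].

## 4. Continuum limits of the prior

We treat the critical scaling first, for a class of penalties wide enough for Section 5. The classification follows.

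### 4.1. The critical scaling

Let $\Pi_n$ denote cell averaging, and let $\Theta_i$ be the hat function centered at $x_{i-1}$. Then

$$
(\Pi_n\omega)_i-(\Pi_n\omega)_{i-1}=\int\Theta_i\,dD\omega,\qquad1\le i\le n, \tag{15}
$$

so $V(\Pi_n\omega)\le V(\omega)$.

**Definition 1.** Norms $\mathcal N_n$ on $\mathcal S_n$ are *consistent* with a norm $\mathcal N$ on $BV$ if:

- (N1) $\mathcal N_n\ge\gamma V$ for a fixed $\gamma>0$;
- (N2) $\liminf\mathcal N_n(\omega_n)\ge\mathcal N(\omega)$ whenever $\omega_n\to\omega\in BV$ in $L^2$;
- (N3) $\limsup\mathcal N_n(\Pi_n\omega)\le\mathcal N(\omega)$ for all $\omega\in BV$.

The basic example is $\mathcal N_n=\lambda_nV$ with $\lambda_n\to\lambda>0$.

For $X\in C_0$ and $\omega\in BV$, put $\int\omega\,dX=\int_{[0,1)}(X(1)-X)\,dD\omega$. This equals $\int\omega X'$ when $X$ is Lipschitz, and its modulus is at most $2\|X\|_\infty V(\omega)$. The ball $\mathcal B_M=\{V\le M\}$ is compact in $L^2$. Approximating $X$ by smooth functions shows that $\int\omega\,dX$ is jointly continuous on $\mathcal B_M\times C_0$. Define

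$$\Psi(X,\omega)=\int\omega\,dX-\tfrac12\|\omega\|_2^2-\mathcal N(\omega),\qquad\Phi(X)=\sup_{\omega\in BV}\Psi(X,\omega).$$

Define $\Psi_n$ and $\Phi_n$ in the same way, with $\mathcal N_n$ and $\omega\in\mathcal S_n$.

**Lemma 5.** *For each compact $\mathcal K\subset C_0$ there is a constant $C_{\mathcal K}$ such that*

$$
\Psi_n(X,\omega)\le C_{\mathcal K}-\tfrac\gamma2V(\omega)\qquad\text{for all }X\in\mathcal K. \tag{16}
$$

*The function $\Psi(X,\cdot)$ has a unique maximizer $\omega_X$. If $X_n\to X$ and $\Psi_n(X_n,\omega_n)=\Phi_n(X_n)+o(1)$, then $\Phi_n(X_n)\to\Phi(X)$ and $\omega_n\to\omega_X$ in $L^2$.*

*Proof.* Each $X\in\mathcal K$ is within $\gamma/4$ of one of finitely many smooth functions $f\in C_0$. Then $\Psi_n(X,\omega)\le\frac12\|f'\|_2^2-\frac\gamma2V(\omega)$, which is (16).

Since $\Phi_n\ge0$, the $\omega_n$ lie in some $\mathcal B_M$. Pass to a subsequence with limit $\omega$. For every $\tilde\omega\in BV$, conditions (N2) and (N3) give

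$$\Psi(X,\omega)\ge\limsup\Phi_n(X_n)\ge\liminf\Phi_n(X_n)\ge\liminf\Psi_n(X_n,\Pi_n\tilde\omega)\ge\Psi(X,\tilde\omega).$$

So $\omega$ is a maximizer, and it is unique by strict concavity. Both convergence claims follow. ∎

Because Lemma 5 holds for every sequence $X_n\to X$, the maps $\Phi$ and $X\mapsto\omega_X$ are continuous, and both convergences are uniform on compact sets of $X$.

Next let $\mathbb P_0$ be the law of independent standard Laplace variables $g_1,\dots,g_n$. Let $X_n,W_n\in\mathcal V_n^0$ have increments $n^{-1/2}\operatorname{sgn}g_i$ and $n^{-1/2}(g_i-\operatorname{sgn}g_i)$. The variables $\operatorname{sgn}g_i$ and $g_i-\operatorname{sgn}g_i$ are centered and uncorrelated, with variance one. By Donsker's theorem [1], $(X_n,W_n)$ converges to a pair of independent Brownian motions. For $\omega\in\mathcal S_n$ put

$$H_n(\omega)=\sum_{i=1}^n\big(|g_i|-|g_i-\omega_i/\sqrt n|\big).$$

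**Lemma 6.** *Almost surely $H_n(\omega)\le\int\omega\,dX_n$ for all $\omega\in\mathcal S_n$. For every $M$,*

$$\sup_{\omega\in\mathcal S_n\cap\mathcal B_M}\Big|H_n(\omega)-\int\omega\,dX_n+\tfrac12\|\omega\|_2^2\Big|\to0\quad\text{in }\mathbb P_0\text{-probability.}$$

*Proof.* For $g\ne0$, Knight's identity [12] reads

$$|g|-|g-p|=p\operatorname{sgn}g-\Upsilon(g,p),\qquad\Upsilon(g,p)=2(|p|-|g|)_+1_{\{pg>0\}}.$$

Thus $\int\omega\,dX_n-H_n(\omega)=\sum_i\Upsilon(g_i,\omega_i/\sqrt n)\ge0$. The function $\Upsilon$ is convex in $p$, with mean $p^2/2+O(|p|^3)$ and second moment $O(|p|^3)$.

Fix an integer $k$ and split the indices into $k$ consecutive groups of size $n/k+O(1)$. By Chebyshev's inequality, the sum of $\Upsilon(g_i,t/\sqrt n)$ over a group tends in probability to $t^2/(2k)$. By convexity this holds uniformly for $|t|\le M$ [19].

On that interval the $i$-th term has Lipschitz constant at most $2n^{-1/2}1_{\{|g_i|\le M/\sqrt n\}}$. The sum of these constants over a group tends in probability to $2M/k$.

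Now replace $\omega$ on each group by its first value. The oscillations of $\omega$ over the groups add up to at most $M$. So the replacement changes $\sum_i\Upsilon$ by at most $2M^2/k+o_P(1)$, and it changes $\frac12\|\omega\|_2^2$ by at most $M^2/k+o(1)$, uniformly in $\omega$. Let $k\to\infty$. ∎

**Theorem 1.** *Let $\mathcal N_n$ be consistent with $\mathcal N$. Let $U_n\in\mathcal V_n^0$ have density proportional to $e^{-\mathcal T_n}$, where*

$$\mathcal T_n(U)=\min_{\omega\in\mathcal S_n}\ \sqrt n\,\|U'-\omega\|_1+\mathcal N_n(\omega),$$

*and let $\omega_n$ be a measurable choice of minimizer for $U_n$. Then $\mathcal Z=\mathbb Ee^{\Phi(W)}$ is finite, and*

$$(U_n,\omega_n)\Rightarrow(X+W,\ \omega_X)\quad\text{in }C_0\times L^2,$$

*where $X$ has density $e^{\Phi}/\mathcal Z$ with respect to Wiener measure and is independent of $W$. The limit $U=X+W$ satisfies*

$$
\mathbb P(U+I\omega\in\mathcal A)\le e^{\mathcal N(\omega)}\,\mathbb P(U\in\mathcal A) \tag{17}
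$$

*for all $\omega\in BV$ and all Borel sets $\mathcal A$. In particular, $U(x)$ is not Gaussian for any $x\in(0,1]$.*

*Proof.* In the variables $g_i=\sqrt n\,(U_n(x_i)-U_n(x_{i-1}))$ we have $U_n=X_n+W_n$. The law of $g$ is proportional to $e^{\Delta_n}\mathbb P_0$, where

$$\Delta_n=\max_{\omega\in\mathcal S_n}\{H_n(\omega)-\mathcal N_n(\omega)\}\ge0,$$

and the maximum is attained at $\omega_n$.

*Uniform integrability.* If $V(\omega_n)>M$, then by (N1)

$$\Delta_n\le\max_\omega\{H_n(\omega)-\tfrac\gamma2V(\omega)\}-\tfrac{\gamma M}2=\sum_i|g_i|-T_{\gamma\sqrt n/2}(g)-\tfrac{\gamma M}2 .$$

For large $n$, (13) and Lemma 4 therefore give

$$
\mathbb E_0\big[e^{\Delta_n};V(\omega_n)>M\big]\le e^{-\gamma M/2}Z_n(\gamma\sqrt n/2)\le C_\gamma e^{-\gamma M/2}. \tag{18}
$$

If $V(\omega_n)\le M$, then $\Delta_n\le2M\|X_n\|_\infty$ by Lemma 6. Every exponential moment of $\|X_n\|_\infty$ is bounded in $n$. Hence $e^{\Delta_n}$ is uniformly integrable. Since $\Delta_n\ge0$, (18) also shows that $V(\omega_n)$ is tight under $\mathbb P_0$.

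*Convergence.* By (16) and the tightness of $X_n$, the variation of the maximizer of $\Psi_n(X_n,\cdot)$ is tight as well. Lemma 6 thus applies to both maximizers and gives

$$\Delta_n=\Phi_n(X_n)+o_P(1),\qquad\Psi_n(X_n,\omega_n)=\Phi_n(X_n)+o_P(1).$$

By Lemma 5, $\Delta_n-\Phi(X_n)$ and $\|\omega_n-\omega_{X_n}\|_2$ tend to zero in $\mathbb P_0$-probability. Let $\tilde W$ be an independent copy of $W$. For bounded continuous $\varphi$, Donsker's theorem and uniform integrability give

$$\mathbb E_0\big[\varphi(U_n,\omega_n)e^{\Delta_n}\big]\to\mathbb E\big[\varphi(\tilde W+W,\omega_{\tilde W})e^{\Phi(\tilde W)}\big].$$

Taking $\varphi=1$ shows that $\mathbb E_0e^{\Delta_n}\to\mathcal Z<\infty$, and the stated convergence follows.

*The limit is not Gaussian.* Put $f_n=I\Pi_n\omega$. Since $\mathcal T_n$ is a norm and $\mathcal T_n(f_n)\le\mathcal N_n(\Pi_n\omega)$, we have for bounded continuous $\varphi\ge0$

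$$\mathbb E\varphi(U_n+f_n)\le e^{\mathcal N_n(\Pi_n\omega)}\,\mathbb E\varphi(U_n).$$

By (N3), the limit of this inequality is (17). Now take the constant function $\omega=t/x$. By the symmetry of $U$,

$$
\mathbb P(U(x)\ge t)\ge\tfrac12e^{-t\,\mathcal N(1)/x},\qquad t>0. \tag{19}
$$

No Gaussian variable has such a tail. ∎

### 4.2. The critical process

For $\mathcal N=\lambda V$, write $U_\lambda=X+W$, $\Phi_\lambda$ and $\mathcal Z_\lambda$ for the objects of Theorem 1. In this case $\omega_X$ is the slope of a taut string in the tube of radius $\lambda$ around $X$ (compare [16]), although we do not use this description. The next result shows that the piecewise affine component of TGV survives in the limit.

**Proposition 3.**

*(a) Almost surely $\omega_X$ is a step function and $\|X-I\omega_X\|_\infty\le2\lambda$. Its number of jumps $N_\infty$ satisfies $\mathbb E2^{N_\infty}<\infty$.*

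*(b) For $0<x\le1$, $\ \lim_{t\to\infty}t^{-1}\log\mathbb P(U_\lambda(x)\ge t)=-\lambda/x$.*

*(c) For $q>q_*$, the normalizing constants satisfy*

$$\int_0^\infty e^{-q^2t/2}\,\mathcal Z_{1/\sqrt t}\,dt=\frac2{q^2}\Big(1+\frac1{q\sinh q-\cosh q}\Big).$$

*Proof.* Take $L=\lambda\sqrt n$ and $\omega_n=\sqrt n\,p$, with $p$ as in (7). For $0<s<\lambda$ we have $T_L(g)-sV(\omega_n)\ge T_{(\lambda-s)\sqrt n}(g)$. Hence

$$
\mathbb Ee^{sV(\omega_n)}\le Z_n\big((\lambda-s)\sqrt n\big)\le C_{\lambda-s}. \tag{20}
$$

Since $\lambda V(\omega_n)=\sum_{m\le N}\eta_m$, the left side equals $\mathbb E2^N$ for $s=\lambda/2$. The step functions with at most a given number of jumps form a closed subset of $L^2$. The portmanteau theorem therefore gives the claims about $N_\infty$.

Perturbing $\omega_X$ in the directions $\pm1_{(0,x)}$, whose variation is at most $2$, gives $|X(x)-I\omega_X(x)|\le2\lambda$. This completes (a).

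By lower semicontinuity, (20) implies $\mathbb Ee^{sV(\omega_X)}<\infty$ for all $s<\lambda$. Together with

$$|U_\lambda(x)|\le xV(\omega_X)+2\lambda+|W(x)|,$$

this gives the upper bound in (b). The lower bound is (19).

For (c), the proof of Theorem 1 shows that $Z_{\lfloor tL^2\rfloor}(L)\to\mathcal Z_{1/\sqrt t}$ as $L\to\infty$. With $z=1/\cosh(q/L)$,

$$L^{-2}\hat Z(z)=\int_0^\infty z^{\lfloor tL^2\rfloor}Z_{\lfloor tL^2\rfloor}(L)\,dt .$$

For $q>q_*$ and large $L$, (13) bounds the integrand by $C_qe^{-c_qt}$. Apply dominated convergence on the right, and insert (10) and (11) into (9) on the left. ∎

### 4.3. Classification of the limits

Recall $\sigma_L$ from (12). By Lemma 4 and the explicit case $L<1/2$, we have $\sigma_L\asymp1/(L(1+L))$ uniformly in $L>0$.

**Theorem 2.** *Let $u_n$ have law $\mu_n$, and let $L=n\beta/\alpha$.*

*(i) If $L/\sqrt n\to\infty$, then $\alpha n^{-1/2}u_n\Rightarrow\sqrt2\,W$. Moreover, the total variation distance between $\mu_n$ and the prior proportional to $e^{-\alpha\|u'\|_1}$ tends to zero.*

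*(ii) If $L/\sqrt n\to\lambda\in(0,\infty)$, then $\alpha n^{-1/2}u_n\Rightarrow U_\lambda$.*

*(iii) If $L/\sqrt n\to0$, then $\alpha\sigma_L^{-1}n^{-3/2}u_n\Rightarrow IW$.*

*For arbitrary weights, the priors $\mu_n$ are tight if and only if*

$$
\Sigma_n=\frac{\sqrt n}{\alpha}+\frac{\sqrt n}{\beta(1+L)} \tag{21}
$$

*is bounded. Every accumulation point is the law of a multiple of $W$, of some $U_\lambda$, or of $IW$.*

*Proof.* For $U=\alpha u/\sqrt n$ we have $\mathcal R_n(u)=\mathcal T_n(U)$ with $\mathcal N_n=(L/\sqrt n)V$. So (ii) follows from Theorem 1.

In case (i), $Z_n(L)\le Z_n(\lambda\sqrt n)$ for every fixed $\lambda$ and large $n$. Hence $\limsup Z_n(L)\le\mathcal Z_\lambda$. Since $\Phi_\lambda(W)=0$ for $\lambda\ge2\|W\|_\infty$, dominated convergence gives $\mathcal Z_\lambda\to1$ as $\lambda\to\infty$. Thus $e^{\Delta_n}\ge1$ has mean tending to one, and so it tends to one in $L^1(\mathbb P_0)$. Donsker's theorem completes (i).

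In case (iii) we may assume $L\ge1/2$, since for $L<1/2$ Donsker's theorem applies directly to $g$. Put $\Lambda=n/\bar\tau\asymp n/L^2$, which tends to infinity.

*Step 1: laws of large numbers.* A *run* is a maximal string of consecutive equal signs $s_m$, and its *mass* is the sum of the corresponding $\eta_m$. Under $\mathbb Q$ the run lengths are independent and geometric. So the masses $Y_1,Y_2,\dots$ are independent and exponential with mean $1/\rho$.

By Lemma 4, $\tau/\bar\tau$ and $Y_1^2$ have uniformly bounded second moments. Kolmogorov's maximal inequality and a union bound give, uniformly in $m\le2\Lambda$,

$$
\begin{gathered}
S_m=m\bar\tau+o_P(n),\qquad\#\{l\le m:\chi_l=-1\}=\rho m+o_P(\Lambda),\\
\sum_{l\le m}(Y_{2l-1}-Y_{2l})^2=2m/\rho^2+o_P(\Lambda),\qquad Y_m=o_P(\sqrt\Lambda).
\end{gathered} \tag{22}
$$

By Proposition 2 these estimates also hold under $\mathbb P$, and $\ell_0+\ell_N=o_P(n)$. Since $S_{N-1}=n-\ell_0-\ell_N$, we get $N=\Lambda+o_P(\Lambda)$.

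Let $\nu(x)$ be the number of runs that have begun by the index $\lceil nx\rceil$. From $j_m=\ell_0+1+S_{m-1}$ and (22), we have $\nu(x)=\rho\Lambda x+o_P(\Lambda)$ uniformly in $x\in[0,1]$.

*Step 2: the slope.* Let $N'=\nu(1)$, and cut the last run off at $m=N$. This only decreases $Y_{N'}$, so the estimates on the masses in (22) remain valid.

Convolution is commutative. By (8), the probability of a finite sign sequence therefore depends only on its length and its number of sign changes. Consequently $Y_1,\dots,Y_{N'}$ are exchangeable given $N'$ and $s_1$.

Condition also on the numbers $|Y_{2l-1}-Y_{2l}|$ for $l\le N'/2$. The differences $Y_{2l-1}-Y_{2l}$ are then independent and symmetric. Consider the process

$$t\mapsto s_1\sqrt{\rho/\Lambda}\sum_{l\le\min(t\rho\Lambda,\,N')/2}(Y_{2l-1}-Y_{2l}),\qquad0\le t\le2.$$

By (22), its conditional variance tends in probability to $\min(t,1)$, and its largest summand tends in probability to zero. The invariance principle for triangular arrays under Lindeberg's condition shows that it converges in law to $W(\min(t,1))$.

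At time $t=\nu(x)/(\rho\Lambda)$ this process differs from $\sqrt{\rho/\Lambda}\,Lp_{\lceil nx\rceil}$ by at most $2\sqrt{\rho/\Lambda}\max_{l\le N'}Y_l=o_P(1)$. The time change tends uniformly to $x$ in probability. Hence $p_{\lceil nx\rceil}/(\sigma_L\sqrt n)$ converges in law to $W(x)$, as a process in $x$.

*Step 3: the remainder.* Let $\varepsilon,v$ be the dual variables at $\delta=0$. By (7),

$$\sum_{i\le j}(g_i-p_i)=\sum_{i\le j,\ i\notin\{i_m\}}\varepsilon_i(\xi_i-1)+(v_1-v_{j+1})-\sum_{i_m\le j}\varepsilon_{i_m}.$$

By Kolmogorov's inequality and dual feasibility, the maximum modulus over $j$ is at most $O_P(\sqrt n)+2L+N$. This is negligible compared with $\sigma_Ln^{3/2}\asymp\Lambda\sqrt n$. Since $\alpha u_n(x_j)=\sum_{i\le j}g_i$, integrating the result of Step 2 proves (iii).

Finally, any subsequence has a further subsequence in one of the three regimes. The ratio of the second term of (21) to the first is $n/(L(1+L))$. So in each regime the scale of $u_n$ found above is comparable to $\Sigma_n$. The three limits are almost surely nonzero, and the last two assertions follow. ∎

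**Remark 2.** Fixed weights, which give TGV in the deterministic limit, fall under (i). The second-order term then leaves no trace in the prior. The rule $\beta/\alpha\in\frac1n(0.75,1.5)$ used in the experiments of [6] keeps $L$ bounded and falls under (iii).

## 5. The data assimilation problem

We now combine the limits of the prior with the misfit.

### 5.1. Consistency of the posterior and the MAP estimator

Let $\mu_n^{\mathbf z}$ be the probability measure on $\mathcal V_n$ with density proportional to $e^{-F-\mathcal R_n}$.

**Theorem 3.** *(a) Suppose that $\alpha/\sqrt n\to a$ and $\beta\to b$, with $a,b\in(0,\infty)$. Then $\mu_n^{\mathbf z}$ converges weakly in $C[0,1]$ to the probability measure $\mu^{\mathbf z}$ given by*

$$\int\varphi\,d\mu^{\mathbf z}\ \propto\ \mathbb E\int_{\mathbb R}(\varphi e^{-F})\big(s+a^{-1}U_{b/a}\big)\,ds .$$

*The posterior means converge uniformly to the mean of $\mu^{\mathbf z}$. Every sequence of MAP estimators is relatively compact in $W^{1,1}(0,1)$, and its accumulation points minimize $F(u)+bV(u')$.*

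*(b) Conversely, suppose that the priors $\mu_n$ are tight and that a sequence of MAP estimators converges uniformly to a nonconstant function. Then $\alpha/\sqrt n$ and $\beta$ stay in a compact subset of $(0,\infty)$.*

*Proof.* (a) Here $L/\sqrt n\to b/a$, so $u_n\Rightarrow a^{-1}U_{b/a}$ by Theorem 2. The lower bound on $F$ gives

$$e^{-F(s+u)}\le C\exp\Big(-c\big(s+\textstyle\int_0^1u\big)^2\Big).$$

Thus, for bounded continuous $\varphi$, the map $u\mapsto\int(\varphi e^{-F})(s+u)\,ds$ is bounded and continuous. It is positive for $\varphi=1$. This proves the weak convergence.

The same bound gives $\int\|u\|_\infty^2\,d\mu_n^{\mathbf z}\le C(1+\mathbb E\|u_n\|_\infty^2)$. By Borell's lemma [3], if a norm of a log-concave random vector exceeds $r$ with probability at most $1/3$, then its second moment is at most a universal multiple of $r^2$. The $\mu_n$ are log-concave and tight, so these moments are bounded. Weak convergence and uniform integrability give the convergence of the means.

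Let $w_n$ be optimal in (1) for $\bar u_n$. The inequality $F(\bar u_n)+\mathcal R_n(\bar u_n)\le F(0)$ bounds $V(w_n)$ and $\|\bar u_n\|_2$, and it forces $\|\bar u_n'-w_n\|_1\to0$. Along a subsequence, therefore, $\bar u_n\to\bar u$ in $W^{1,1}$ and $w_n\to\bar u'$ in $L^2$.

Given $u$ with $u'\in BV$, its interpolant $\tilde u_n$ has derivative $\Pi_nu'$ and converges uniformly to $u$. Hence

$$F(\bar u)+bV(\bar u')\le\liminf\,(F+\mathcal R_n)(\bar u_n)\le\limsup\big(F(\tilde u_n)+\beta V(\Pi_nu')\big)\le F(u)+bV(u').$$

(b) By (21), tightness gives

$$\alpha\ge c\sqrt n,\qquad\beta+n\beta^2/\alpha\ge c\sqrt n .$$

By (4), a nonconstant limit forces $\min(\alpha,\beta)\le C$, and so $\beta\le C$. For large $n$ the second inequality then gives $\alpha\le C\sqrt n\,\beta^2$. This implies both $\alpha\le C\sqrt n$ and $\beta\ge c$. ∎

The MAP limits in (a) are nonconstant for small $b$, unless a constant already minimizes $F$. Indeed, some smooth function then has a smaller misfit than the best constant.

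### 5.2. Recovery of sharp fronts

The limiting estimators of Theorem 3 may have kinks but not jumps. To keep jumps, we apply Theorem 1 to the primitive of the initial condition. This suits Burgers' equation, because (2) makes sense with any element of $C_0$ in place of $Iu$.

Fix $a,\alpha,\beta>0$. For TV, take $\mathcal N_n=\mathcal N=\alpha V$. For TGV, let $\mathcal N_n(\omega)$ be (1) evaluated at the vector $(0,\omega_1,\dots,\omega_n)$, and put

$$\mathcal N(\omega)=\inf_{w\in BV}\ \alpha\,|D\omega-w\,dx|([0,1))+\beta V(w).$$

We now represent the initial condition by cell values $u\in\mathcal S_n$ and use the convex regularizer

$$
\mathcal R_n^a(u)=\min_{\omega\in\mathcal S_n}\ a\sqrt n\,\|u-\omega\|_1+\mathcal N_n(\omega). \tag{23}
$$

We assume that the misfit has the form $F(u)=\tilde F(Iu)$, with $\tilde F\ge0$ continuous on $C_0$. By (2), this covers the observation term of (3). It also covers background terms built from finitely many smooth averages of $u$, but not the $L^2$ term of (3).

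**Theorem 4.** *For both TV and TGV, the prior proportional to $e^{-\mathcal R_n^a}$ has the following properties.*

*(a) The primitives $Iu$ converge in law to $U/a$, where $U$ is the non-Gaussian process of Theorem 1 for the norm $\mathcal N/a$.*

*(b) The posterior laws of $Iu$ converge to the law of $U/a$ reweighted by $e^{-\tilde F}$, and their means converge uniformly.*

*(c) Every sequence of minimizers of $F+\mathcal R_n^a$ is relatively compact in $L^1$, and its accumulation points minimize $F+\mathcal N$ over $BV$.*

*Proof.* We first check Definition 1 for TGV, the TV case being the basic example. Condition (N1) holds with $\gamma=\min(\alpha,\beta)$.

For (N2), pass to a subsequence along which $\mathcal N_n(\omega_n)$ tends to its lower limit, assumed finite. The optimal $w_n$ have bounded variation, so we may assume $w_n\to w$ in $L^2$. The measures $D\omega_n-\sum_ih\,w_{n,i}\delta_{x_{i-1}}$ then converge to $D\omega-w\,dx$ as distributions on $(-1,1)$. Lower semicontinuity of the total variation gives (N2).

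For (N3), take any $w\in BV$ and put $w_i=h^{-1}\int\Theta_iw$, so that $w_0=0$. By (15) and $\sum_i\Theta_i\le1$,

$$h\sum_i|E_i\Pi_n\omega-w_i|\le|D\omega-w\,dx|([0,1)).$$

The $w_i$ are averages of translates of $w$ against one probability kernel, so $\sum_i|w_i-w_{i-1}|\le V(w)$. Thus $\mathcal N_n(\Pi_n\omega)\le\mathcal N(\omega)$.

We have $\mathcal R_n^a(u)=\mathcal T_n(aIu)$ for the norms $\mathcal N_n/a$. So Theorem 1 gives (a). Part (b) follows because $e^{-\tilde F}$ is bounded, continuous and positive, with Borell's lemma used for the means as before.

For (c), let $\bar u_n$ be a minimizer and let $\omega_n$ be optimal in (23). Comparison with $u=0$ bounds $V(\omega_n)$ and gives $\|\bar u_n-\omega_n\|_1\to0$. Along a subsequence, $\omega_n\to\bar u\in BV$ in $L^2$ and $\bar u_n\to\bar u$ in $L^1$. For every $u\in BV$, conditions (N2) and (N3) give

$$F(\bar u)+\mathcal N(\bar u)\le\liminf\,(F+\mathcal R_n^a)(\bar u_n)\le\limsup\,(F+\mathcal N_n)(\Pi_nu)\le F(u)+\mathcal N(u).\qquad∎$$

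**Remark 3.** Theorem 4 shows that, in one dimension, the incompatibility found in [14] depends on the discretization. It disappears if TV is approximated by (23) instead of being restricted to a finite element space. The price is that samples of the limiting initial condition are distributions. For TV, Proposition 3 splits such a sample into a step function with finitely many jumps, a white noise, and the derivative of a function bounded by a deterministic constant. We do not claim that the posterior mean has jumps.

**Remark 4.** Theorems 3 and 4 use the entropy solution as the forward model, and we make no claim about the finite difference scheme of [6]. Theorems 1 and 2 do not depend on the forward model.
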